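\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\med}{med}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\dNG}{\delta_{\mathrm{NG}}}
\newcommand{\rG}{\rho_{\mathrm G}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\tp}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nph}{\widehat N}
\newcommand{\wQ}{\widetilde Q}

\begin{document}

\title{Sample-optimal tomography of approximately Gaussian mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A non-Gaussian state of $n$ bosonic modes can be approximated by the Gaussian state with the same first and second moments, at an intrinsic trace-distance error $\dNG$. Swain, Ralph, Eisert and Walk showed that, for sub-Gaussian heterodyne statistics and bounded squeezing, $\mathcal O(n^3/\eps^2)$ copies give total error $\dNG+\eps$. We determine the optimal number of copies for this guarantee. At failure probability $\delta$ it is $\Theta\bigl(L[n+\ln(1/\delta)]/\eps^2\bigr)$, where $L$ is a tail parameter that is invariant under Gaussian unitaries and finite whenever fourth moments exist. In the regime just described $L=\mathcal O(n)$, so the cost falls to $\mathcal O(n^2/\eps^2)$, a rate previously known under an exact Gaussian promise. No bound on energy or squeezing is required. If only quadrature moments of order $q\geq4$ are controlled, the optimal exponent of $n$ is $2+2/(q-2)$. The protocol uses collective measurements, as any protocol with these rates must. The lower bound covers all measurements and also allows non-Gaussian outputs.
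\end{abstract}

\maketitle

\section{Introduction}

Gaussian states are the standard model for continuous-variable experiments, and the cost of learning them is now well understood. The first rigorous guarantees~\cite{mele} were sharpened through trace-distance bounds that are linear in the moment errors~\cite{bittel1,bittel2}. Gaussian measurements need $\Omega(n^3/\eps^2)$ copies to learn an $n$-mode Gaussian state to trace distance $\eps$~\cite{resources}, and so do arbitrary single-copy measurements~\cite{classical}. Collective measurements need only $\Theta(n^2/\eps^2)$ copies, whatever the energy~\cite{optimal}.

Laboratory states are seldom exactly Gaussian. A phase that fluctuates from run to run, for instance, turns a Gaussian state into a non-Gaussian mixture. Swain, Ralph, Eisert and Walk~\cite{source} studied this situation. Under a sub-Gaussian tail condition, they proved that heterodyne tomography returns a Gaussian state within $\dNG+\eps$ of the target, where $\dNG$ is the distance from the target to its moment-matched Gaussian state. Their sample bound is at least cubic in $n$, and it is quadratic in both the sub-Gaussian variance factor and the inverse covariance. They left its optimality open.

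The optimal Gaussian result does not settle this question. Its analysis relies on the invariance of the input under rotations that mix the copies, which fails for non-Gaussian states. A continuity argument is not available either, since $N$ copies of the target are easily distinguished from $N$ copies of its Gaussian reference once $N\gg\dNG^{-2}$.

In this paper we find the sample complexity up to a universal constant. We keep the error guarantee of Ref.~\cite{source}, including the coefficient one in front of $\dNG$, and weaken its hypothesis to a fourth-moment condition. Under the original hypothesis the state-dependent factor in the sample bound is replaced by its square root, up to a logarithm. We prove a lower bound that matches our upper bound in the mode number, tail parameter, accuracy and confidence simultaneously. We then evaluate the new bound for phase-noisy and unitary-averaged states.

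\section{Optimal bound for approximately Gaussian mixed states}

We first recall the task and the known guarantee, and then define the tail parameter. Theorem~\ref{thm:upper} gives the upper bound and Theorem~\ref{thm:lower} the matching lower bound.

\subsection{Setting considered}

Let $\varrho$ be an $n$-mode state with mean $m$ and covariance matrix $\Sigma$, in units where the vacuum covariance is $I$. Write $\rG(\Sigma,m)$ for the Gaussian state with these moments, $\Dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and
\begin{equation}
\dNG(\varrho)\coloneqq\Dtr\bigl(\varrho,\rG(\Sigma,m)\bigr).
\end{equation}
From $N$ independent copies of $\varrho$, a learner must describe a state $\widetilde\rho$ such that
\begin{equation}
\Pr\bigl[\Dtr(\varrho,\widetilde\rho)\leq\dNG(\varrho)+\eps\bigr]\geq1-\delta .
\label{eq:task}
\end{equation}
Theorem~2 of Ref.~\cite{source} assumes known constants $\kappa\geq1$ and $B$ for which the heterodyne outcome $X$ and the covariance obey
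\begin{equation}
\Ex\,e^{u^\tp(X-m)}\leq e^{\kappa^2u^\tp(\Sigma+I)u/2}\quad\text{for all }u\in\mathbb R^{2n},
\qquad 2n+\Tr\Sigma^{-1}\leq B .
\label{eq:oldhyp}
\end{equation}
It achieves Eq.~\eqref{eq:task} with
\begin{equation}
N=\mathcal O\!\left((\kappa^2B)^2\,\frac{n+\ln(1/\delta)}{\eps^2}\right).
\label{eq:oldbound}
\end{equation}
Given a certificate $\dNG\leq U$ and a total error budget $\eps_{\mathrm{tot}}>U$, one takes $\eps=\eps_{\mathrm{tot}}-U$. The same substitution applies to our upper bounds.

\subsection{Preliminaries}

The quadratures $R=(R_1,\ldots,R_{2n})^\tp$ satisfy $[R_j,R_k]=2i\Omega_{jk}$, and $a_j=(R_{2j-1}+iR_{2j})/2$. A real symmetric matrix $V$ is \emph{physical} if $V+i\Omega\succeq0$. A Gaussian unitary then brings it to its Williamson frame, where $V=\bigoplus_j\nu_jI_2$ with $\nu_j\geq1$. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

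Our assumption concerns the energy of $\varrho$ measured in units of its own covariance,
\begin{equation}
\En\coloneqq(R-m)^\tp\Sigma^{-1}(R-m).
\end{equation}
This positive operator always has mean $2n$. For $L\geq2n$, let $\mathcal T_n(L)$ be the set of $n$-mode states with finite second moments and
\begin{equation}
\Tr\bigl[\varrho\,(\En-L)_+^2\bigr]\leq L,\qquad x_+\coloneqq\max\{x,0\}.
\label{eq:tail}
\end{equation}
Thus $L$ is a level above which $\En$ has little weight. The sets $\mathcal T_n(L)$ grow with $L$ and are invariant under all Gaussian unitaries, so they impose no bound on energy or squeezing. Any state with finite fourth moments satisfies Eq.~\eqref{eq:tail} with $L=\Tr[\varrho\,\En^2]$, although a much smaller value is often possible.

\subsection{Main results}

\begin{theorem}[Sample complexity of Gaussian reconstruction]
\label{thm:upper}
Let $n\geq1$, $L\geq2n$ and $\eps,\delta\in(0,1)$. There is a measurement on
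\begin{equation}
N\leq C\,L\,\frac{n+\ln(1/\delta)}{\eps^2}
\label{eq:newbound}
\end{equation}
copies that always returns a physical Gaussian state $\widetilde\rho_{\mathrm G}$ and has the following property. For every $\varrho\in\mathcal T_n(L)$, with probability at least $1-\delta$,
\begin{equation}
\Dtr\bigl(\rG(\Sigma,m),\widetilde\rho_{\mathrm G}\bigr)\leq\eps,
\qquad\text{and hence}\qquad
\Dtr(\varrho,\widetilde\rho_{\mathrm G})\leq\dNG(\varrho)+\eps .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, has three parts. First, we show that a covariant measurement of the kind introduced for Gaussian states in Ref.~\cite{optimal} gives an unbiased covariance estimator on non-Gaussian inputs too, and we derive an exact identity for its second moments. This locates $\Sigma$ up to a small relative Hilbert--Schmidt error, with no energy bound.

Second, we treat the modes that are close to the vacuum in the estimated Williamson frame. For these modes the correlations $\langle a_j^\dagger a_i\rangle$ are needed to higher precision. We compress all copies into at most $n$ copies by a channel that preserves these correlations, summed over copies, and only then apply heterodyne detection. Vacuum noise therefore enters at most $n$ times instead of $N$ times.

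Third, we prove that the two kinds of accuracy together control the trace distance, with no dimensional factor.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
There are universal constants $c,\eps_0>0$ such that the following holds for $n\geq2$, $0<\eps\leq\eps_0$ and $0<\delta\leq1/3$. Suppose that a measurement on $N$ copies, whose output need not be Gaussian, achieves Eq.~\eqref{eq:task} for every state in one of the classes below. Then
\begin{equation}
N\geq c\,L_*\,\frac{n+\ln(1/\delta)}{\eps^2},
\end{equation}
where
\begin{enumerate}
\item[(i)] $L_*=L$ for the class $\mathcal T_n(L)$, with any $L\geq500n$;
\item[(ii)] $L_*=\kappa^2n$ for the states with $\Sigma\succeq I$ that satisfy Eq.~\eqref{eq:oldhyp}, with any $\kappa^2\geq15$ and $B=4n$;
\item[(iii)] $L_*=n^{q/(q-2)}$ for the states that satisfy Eq.~\eqref{eq:qmoment} below, with any $q\geq4$ and $\gamma\geq4\sqrt q$.
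\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Letting $L\to\infty$ shows that no finite number of copies achieves Eq.~\eqref{eq:task} without some tail assumption. The next statement, proved in Appendix~\ref{app:tails}, converts familiar assumptions into values of $L$.

\begin{proposition}[Values of the tail parameter]
\label{prop:tails}
(a) Suppose that $\Tr[\varrho\,e^{u^\tp(R-m)}]\leq e^{u^\tp Ku/2}$ for all $u$, with $K$ real symmetric. Put $b=\Tr(\Sigma^{-1}K)$ and $s=\|\Sigma^{-1/2}K\Sigma^{-1/2}\|$. Then $\varrho\in\mathcal T_n(20b+8s\ln s)$. In particular, every Gaussian state lies in $\mathcal T_n(40n)$.

(b) Suppose that, for some $q\geq4$,
\begin{equation}
\Tr\bigl[\varrho\,|u^\tp(R-m)|^q\bigr]\leq\gamma^q\,(u^\tp\Sigma u)^{q/2}\quad\text{for all }u.
\label{eq:qmoment}
\end{equation}
Then $\varrho\in\mathcal T_n(L)$ with $L=[2n(\gamma+\sqrt q)^2]^{q/(q-2)}$.
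\end{proposition}

\begin{corollary}[Improved bound for sub-Gaussian heterodyne statistics]
\label{cor:old}
Under Eq.~\eqref{eq:oldhyp}, the guarantee~\eqref{eq:task} is achieved with
\begin{equation}
N=\mathcal O\!\left(\kappa^2B\ln(\kappa^2B)\,\frac{n+\ln(1/\delta)}{\eps^2}\right).
\label{eq:corbound}
\end{equation}
If $\|\Sigma^{-1}\|$ is bounded by a known constant, the prefactor $\kappa^2B\ln(\kappa^2B)$ can be replaced by $\kappa^2(n+\ln\kappa)$.
\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:hetmgf}, Proposition~\ref{prop:tails}(a) applies with $K=\kappa^2(\Sigma+I)$. This gives $b=\kappa^2(2n+\Tr\Sigma^{-1})\leq\kappa^2B$ and $s=\kappa^2(1+\|\Sigma^{-1}\|)\leq b$. Now use Theorem~\ref{thm:upper}.
\end{proof}

The second bound in Corollary~\ref{cor:old} matches Theorem~\ref{thm:lower}(ii) throughout the range $15\leq\kappa^2\leq15e^n$. For fixed $q\geq4$, fixed $\gamma\geq4\sqrt q$ and fixed confidence, Proposition~\ref{prop:tails}(b) and Theorem~\ref{thm:lower}(iii) give the sharp rate
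\begin{equation}
N=\Theta\bigl(n^{2+2/(q-2)}/\eps^2\bigr).
\end{equation}
It moves from $n^3$ at bounded kurtosis towards $n^2$ as more moments are controlled.

\section{Reconstruction procedure}
\label{sec:alg}

The procedure calls two collective measurements, which are constructed in Lemmas~\ref{lem:unbiased} and~\ref{lem:number}. Let $k$ be the least odd integer with $k\geq8\ln(4/\delta)$, and set
\begin{equation}
\eta=c_1\eps,\qquad M=\left\lceil\frac{C_1L(n+k)}{k\eta^2}\right\rceil ,
\label{eq:params}
\end{equation}
where $c_1\leq1/2$ and $C_1$ are universal constants. Medians are taken over $k$ blocks.

\medskip
\noindent\textbf{Algorithm 1.} Gaussian reconstruction from $5kM$ copies.
\begin{enumerate}
\item \emph{Centring.} Mix $2kM$ pairs of copies on balanced beam splitters and keep the difference ports. Each is in a state $\varrho_0$ with mean zero and covariance $\Sigma$.

\item \emph{Frame.} Apply Lemma~\ref{lem:unbiased} to $k$ blocks of $M$ copies of $\varrho_0$, obtaining $\widehat\Sigma_1,\ldots,\widehat\Sigma_k$. Choose a physical $\Sigma_*$ such that, for all real symmetric $A\neq0$,
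\begin{equation}
\bigl|\med_j\Tr[A(\widehat\Sigma_j-\Sigma_*)]\bigr|<\tfrac\eta4\,\|\Sigma_*^{1/2}A\Sigma_*^{1/2}\|_F .
\label{eq:fitframe}
\end{equation}
Move all remaining copies to the Williamson frame of $\Sigma_*$, so that $\Sigma_*=\bigoplus_j\nu_jI_2$. Call mode $j$ \emph{cold} if $\nu_j\leq2$. For a physical $V$, let $\Gamma(V)$ be the matrix $\Gamma_{ij}=\langle a_j^\dagger a_i\rangle$, indexed by the cold modes, of a centred state with covariance $V$.

\item \emph{Mean.} Heterodyne $k$ blocks of $M$ copies of $\varrho$, with block averages $\overline X_j$. Choose $\widetilde m$ such that, for all $u\neq0$,
\begin{equation}
\bigl|\med_j u^\tp(\overline X_j-\widetilde m)\bigr|<\eta\,\|\Sigma_*^{1/2}u\| .
\label{eq:fitmean}
\end{equation}

\item \emph{Cold modes.} Apply Lemma~\ref{lem:number} to the cold modes of the other $kM$ copies of $\varrho_0$, obtaining $\widehat\Gamma$.

\item \emph{Fit.} Choose a physical $V$ such that, for all Hermitian $A\neq0$,
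\begin{equation}
\|\Sigma_*^{-1/2}V\Sigma_*^{-1/2}-I\|_F<\eta,\qquad
\bigl|\Tr[A(\widehat\Gamma-\Gamma(V))]\bigr|<\eta\Bigl(\|A\|+\sqrt{\Tr[A^2\Gamma(V)]}\Bigr).
\label{eq:fit}
\end{equation}
Return $\rG(V,\widetilde m)$, transformed back to the original frame.
\end{enumerate}

If there are no cold modes, Step~4 and the second condition in Eq.~\eqref{eq:fit} are omitted. If some choice is impossible, the output is the vacuum. Each feasible set is relatively open, so taking the first feasible member of a fixed dense sequence makes every choice measurable.

\section{Comparison with existing results}

The closest result is Theorem~2 of Ref.~\cite{source}. Under the same hypothesis and with the same error guarantee, Eq.~\eqref{eq:corbound} improves Eq.~\eqref{eq:oldbound} by a factor of order $\kappa^2B/\ln(\kappa^2B)$, where $B\geq2n$. For bounded $\kappa$ and bounded squeezing, $n^3$ becomes $n^2$. An earlier robustness bound of Mele et al.~\cite{mele}, proved under energy and relative-entropy assumptions, scales as $n^7/\eps^4$ up to energy and logarithmic factors.

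The improvement has an experimental price, since Ref.~\cite{source} needs only heterodyne detection. This price cannot be avoided. Passive Gaussian states satisfy Eq.~\eqref{eq:oldhyp} with $\kappa=1$ and $B=4n$, and learning them one copy at a time takes $\Omega(n^3/\eps^2)$ copies~\cite[Theorem~1]{classical}. For $n\geq2$, heterodyne detection is already optimal for Gaussian tomography among non-adaptive single-copy Gaussian measurements~\cite{heterodyne}.

For exactly Gaussian states, Chen et al.~\cite{optimal} obtain $\Theta([n^2+\ln(1/\delta)]/\eps^2)$. At fixed confidence, Theorem~\ref{thm:upper} extends this rate, and its independence of the energy, to all of $\mathcal T_n(Cn)$. Our confidence term is larger by a factor $n$, and Theorem~\ref{thm:lower} shows that this factor is necessary for the larger class. Arulandu et al.~\cite{agnostic} consider a different form of misspecification, in which one seeks the \emph{pure} Gaussian state of highest fidelity with the target. That task does not cover mixed Gaussian reconstructions.

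\subsection{Origin of the techniques}

Beam-splitter centring and the covariant pure-state measurement appear in Refs.~\cite{optimal,loglog}. The channel that precedes this measurement is a version of the purification construction of Ref.~\cite{optimal}. What we add is the moment calculation for non-Gaussian inputs. It is analogous to the analysis of unbiased finite-dimensional tomography in Ref.~\cite{pstw}.

The compression step uses the compact Howe duality that also underlies the passive purification channel of Ref.~\cite{optimal}, and is related in spirit to the dimension reduction of Ref.~\cite{lowetan}. We analyse it by the variational smoothing method of Refs.~\cite{catoni,zhivotovskiy}. The directional medians are due to Lugosi and Mendelson~\cite{lugosi}. The perturbation bound follows the derivative method of Refs.~\cite{bittel1,bittel2}, combined with the Gaussian logarithmic derivative~\cite{monras}. The lower bound uses cold passive states, as in Refs.~\cite{resources,classical}, together with the device of hiding a perturbation in a large alphabet, known from agnostic density estimation~\cite{cdss,bkm}.

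\section{Example: Sample bound for phase-noisy and unitary-averaged states}

Let $\varrho$ be any mixture of centred $n$-mode Gaussian states whose covariances satisfy $e^{-2r}I\preceq\Sigma_\phi\preceq e^{2r}I$. This includes a squeezed vacuum with squeezing at most $r$ after arbitrary stochastic phase rotations. Proposition~\ref{prop:tails}(a) applies with $K=e^{2r}I$, so that $s\leq e^{4r}$ and $b\leq2ne^{4r}$. Theorem~\ref{thm:upper} gives
\begin{equation}
N=\mathcal O\!\left(e^{4r}(n+r)\,\frac{n+\ln(1/\delta)}{\eps^2}\right).
\end{equation}
The noise-independent parameters of Ref.~\cite{source} are $\kappa^2=e^{2r}$ and $B=2n(1+e^{2r})$. They give the prefactor $e^{8r}n^2$ in Eq.~\eqref{eq:oldbound}.

The heralded output of the unitary averaging protocol~\cite{ua} is a mixture of this kind with $n=2$, for every phase distribution and averaging order~\cite{source}. In this case the factor $n+r$ can be dropped.

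\begin{corollary}[Tomography of the unitary-averaged output]
The heralded output at input squeezing $r$ lies in $\mathcal T_2(48e^{4r})$. Hence $\mathcal O(e^{4r}[1+\ln(1/\delta)]/\eps^2)$ accepted copies achieve Eq.~\eqref{eq:task}.
\end{corollary}

\begin{proof}
Put $t_\phi=\Tr(\Sigma^{-1}\Sigma_\phi)$. Its average over accepted runs is $4$, and $t_\phi\leq4e^{4r}$. By Eq.~\eqref{eq:var} and $\Tr[(\Sigma^{-1}\Omega)^2]\leq0$, the second moment of $\En$ in the component $\phi$ is at most $3t_\phi^2$. Therefore $\Tr[\varrho\,\En^2]\leq48e^{4r}$.
\end{proof}

The expected number of attempts is the number of accepted copies divided by the mean heralding probability. The reduction from $e^{8r}$ to $e^{4r}$ therefore carries over to the total cost.

\section{Discussion and conclusion}

The cost of reconstructing a state up to its Gaussian approximation error is governed by one tail parameter, and it is linear in that parameter. For light tails and fixed confidence, the moment-matched Gaussian state of a non-Gaussian source costs no more to learn than an exactly Gaussian state. Heavier tails raise the exponent of $n$, because rare bright events can carry a constant fraction of the photons in nearly empty modes.

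These results concern the number of copies. We do not claim efficient circuits for the two collective measurements or efficient classical post-processing. As in Ref.~\cite{source}, the tail bound must be known in advance, and the procedure does not estimate $\dNG$. Our lower bound concerns the guarantee~\eqref{eq:task} over a whole class. It leaves open how much can be saved under the additional promise $\dNG=\mathcal O(\eps)$.

\appendix

\section{Gaussian identities and conventions}
\label{app:conv}

For real symmetric $A$, put $Q_A=R^\tp AR$. Write $\rho_V=\rG(V,0)$, whose characteristic function is $\chi_V(t)=\Tr[\rho_Ve^{it^\tp R}]=e^{-t^\tp Vt/2}$. For real symmetric $\Delta$, let $\partial_\Delta\rho_V$ be the operator with characteristic function $-\frac12(t^\tp\Delta t)\chi_V(t)$.

On characteristic functions, $\frac12\{R,\cdot\}$ acts as $-i\nabla_t$ and $\frac12[R,\cdot]$ acts as multiplication by $\Omega t$. Hence $\frac12\{Q_A,\cdot\}$ acts as $-\nabla^\tp A\nabla-t^\tp\Omega A\Omega t$. Applying these rules to $\chi_V$ gives, for every physical $V$ and with $x=u^\tp R$,
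\begin{align}
\partial_{Vuu^\tp V}\,\rho_V&=\tfrac18\{x,\{x,\rho_V\}\}-\tfrac12(u^\tp Vu)\rho_V,\label{eq:rankone}\\
\partial_{2(VAV+\Omega A\Omega)}\,\rho_V&=\tfrac12\{Q_A-\Tr(AV),\rho_V\}.\label{eq:sld}
\end{align}
The matrices $Vuu^\tp V$ span the symmetric matrices, so Eq.~\eqref{eq:rankone} shows that $\partial_\Delta\rho_V$ exists and is Hermitian and trace class. Wick's theorem gives
\begin{equation}
\operatorname{Var}_{\rho_V}(Q_A)=2\Tr(AVAV+A\Omega A\Omega)=2\Tr[A(V+i\Omega)A(V-i\Omega)].
\label{eq:var}
\end{equation}
We also use the displacement case of Theorem~1 of Ref.~\cite{source},
\begin{equation}
\Dtr\bigl(\rG(V,m),\rG(V,m')\bigr)\leq\tfrac12\|V^{-1/2}(m-m')\|.
\label{eq:displacement}
\end{equation}

\subsection{Heterodyne statistics}

For any state, the linear form $u^\tp X$ of the heterodyne outcome is distributed as the outcome of $u^\tp R$ plus an independent centred normal variable of variance $\|u\|^2$. In particular, $X$ has mean $m$ and covariance $\Sigma+I$, and
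\begin{equation}
\Ex\,e^{u^\tp X}=e^{\|u\|^2/2}\Tr[\varrho\,e^{u^\tp R}].
\label{eq:hetmgf}
\end{equation}
Let $z_j=(X_{2j-1}+iX_{2j})/2$. The phase average of the coherent-state projector $|z\rangle\langle z|$ is $\sum_le^{-|z|^2}|z|^{2l}|l\rangle\langle l|/l!$. This yields the following description, valid for every state.
\begin{enumerate}
\item[(H)] The vector $(|z_j|^2)_j$ can be sampled by measuring the photon numbers $(l_j)_j$ and then drawing independent Gamma variables of shape $l_j+1$ and scale one.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We first extract moment bounds from the tail condition. We then construct the two measurements, prove the perturbation bound, and assemble the pieces.

\subsection{Consequences of the tail condition}

The centred state of Step~1 satisfies
\begin{equation}
\varrho_0\in\mathcal T_n(4L).
\label{eq:centred}
\end{equation}
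To see this, let $\En_1,\En_2$ be the operators $\En$ of the two inputs, and let $\En_\pm$ be those of the sum and difference ports. Both ports have covariance $\Sigma$, and $\En_++\En_-=\En_1+\En_2$. Each side is a sum of two commuting positive operators. The expectation of $(\En_--2L)_+^2$ is therefore at most that of $(\En_1+\En_2-2L)_+^2\preceq2(\En_1-L)_+^2+2(\En_2-L)_+^2$, which is at most $4L$.

\begin{lemma}[Moments of quadratic observables]
\label{lem:moments}
Let $\varrho\in\mathcal T_n(L)$ be centred, and let $\langle\cdot\rangle$ denote its expectation. Put $\xi=\Sigma^{-1/2}R$ and $\wQ_A=\xi^\tp A\xi$, and let $(A_\alpha)$ be an orthonormal basis of the real symmetric matrices. Then
\begin{equation}
\langle\wQ_A^2\rangle\leq306L\|A\|_F^2,\qquad\sum_\alpha\langle\wQ_{A_\alpha}^2\rangle\leq9nL .
\label{eq:weakstrong}
\end{equation}
If $0\preceq A\preceq I$, then also $\langle\wQ_A^2\,\mathbf 1(\wQ_A>800L)\rangle\leq800L$.
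\end{lemma}

\begin{proof}
We may assume $\|A\|\leq1$. In the Williamson frame, $\En=\sum_j(4a_j^\dagger a_j+2)/\nu_j$. A quadratic operator therefore changes the value of $\En$ by at most $8$. Let $E_t$ be the spectral projector of $\En$ on $[0,t]$. The estimates below are obtained on vectors with finitely many photons and extend to the domain of $\En$ by closure.

Applying the Cauchy--Schwarz inequality to $\langle\phi,\wQ_A\psi\rangle=\sum_j\langle\xi_j\phi,(A\xi)_j\psi\rangle$ gives
\begin{equation}
\|E_t\wQ_A\psi\|^2\leq t\,\langle\psi,\wQ_{A^2}\psi\rangle .
\label{eq:cs}
\end{equation}
Since $\wQ_{A^2}\preceq\En$ and $\wQ_AE_t=E_{t+8}\wQ_AE_t$, it follows that $\|\wQ_AE_t\|\leq t+8$. Split $\psi$ into the spectral windows $[8j,8j+8)$. Under $\wQ_A$, each window receives contributions from at most three windows, so $\|\wQ_A\psi\|^2\leq3\|(\En+16)\psi\|^2$.

Write $\Psi=\varrho^{1/2}$, $\Psi_{\rm lo}=E_{2L}\Psi$ and $\Psi_{\rm hi}=\Psi-\Psi_{\rm lo}$. For $x>2L\geq4$ we have $x+16\leq10(x-L)$. Equation~\eqref{eq:tail} then gives
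\begin{equation}
\|\wQ_A\Psi_{\rm hi}\|_F^2\leq300L\|A\|^2 .
\label{eq:hi}
\end{equation}
By Eq.~\eqref{eq:cs}, $\|E_{2L+8}\wQ_A\Psi\|_F^2\leq(2L+8)\Tr A^2$. The complementary part of $\wQ_A\Psi$ comes from $\Psi_{\rm hi}$ alone. This proves the first bound.

Next, $[\xi_j,\xi_l]=2i\omega_{jl}$ with $\omega=\Sigma^{-1/2}\Omega\Sigma^{-1/2}$, and $\|\omega\|\leq1$ because $\Sigma$ is physical. Hence
\[
\sum_l\xi_l\En\xi_l=\En^2+\tfrac12\sum_l[\xi_l,[\En,\xi_l]]=\En^2+4\|\omega\|_F^2 .
\]
Using $x^2\leq2Lx+(x-L)_+^2$ for $x\geq0$, we obtain
\[
\sum_\alpha\langle\wQ_{A_\alpha}^2\rangle\leq\sum_{j,l}\|\xi_j\xi_l\Psi\|_F^2\leq\langle\En^2\rangle+8n\leq4nL+L+8n\leq9nL .
\]

Finally, let $A\succeq0$ and $j=\lceil L\rceil$. Iterating $\|\wQ_AE_t\|\leq t+8$ gives $\|\wQ_A^j\Psi_{\rm lo}\|_F\leq(2L+8j)^j\leq(14L)^j$. Since $x\,\mathbf 1(x>28L)\leq x^j(28L)^{1-j}$ for $x\geq0$,
\[
\|\wQ_A\mathbf 1(\wQ_A>28L)\Psi_{\rm lo}\|_F\leq28L\,2^{-L}\leq14 .
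\]
Together with Eq.~\eqref{eq:hi}, this gives $\langle\wQ_A^2\mathbf 1(\wQ_A>28L)\rangle\leq392+600L\leq800L$.
\end{proof}

\subsection{An unbiased covariance estimator without an energy bound}

\begin{lemma}[Covariant measurement on non-Gaussian inputs]
\label{lem:unbiased}
For $M\geq20n$ there is a measurement on $M$ copies, depending only on $n$ and $M$, whose outcome $\widehat\Sigma$ has the following property. For every centred $\varrho\in\mathcal T_n(L)$ and every real symmetric $A$, the matrix $Y=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I$ satisfies
\begin{equation}
\Ex Y=0,\qquad\Ex(\Tr AY)^2\leq\frac{CL}M\|A\|_F^2,\qquad\Ex\|Y\|_F^2\leq\frac{CnL}M .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The measurement.} The group $\mathrm O(M)$ acts on the $M$-copy space $\mathcal H=L^2(\mathbb R^{n\times M})$ by mixing the copies. It commutes with each collective observable $\mathbf Q_A=\sum_{t=1}^MQ_A^{(t)}$. Let $\mathcal H=\bigoplus_\pi\mathcal K_\pi\otimes\mathcal V_\pi$ be the isotypic decomposition, with $\mathcal V_\pi$ irreducible. The action commutes with complex conjugation, so a second copy of $\mathcal H$ contains a subspace $\mathcal V_\pi'$ carrying the conjugate representation. Fix an invariant unit vector $\Phi_\pi\in\mathcal V_\pi\otimes\mathcal V'_\pi$.

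Measure $\pi$, discard $\mathcal V_\pi$, and prepare $\Phi_\pi$. This channel leaves the distribution of every $\mathbf Q_A$ on the first factor unchanged. Its output is supported on the $\mathrm O(M)$-invariant subspace $\mathcal I$ of $\mathcal H\otimes\mathcal H$, which we regard as $M$ copies of $n'=2n$ modes.

Let $W$ range over the covariance matrices of centred pure Gaussian states on $n'$ modes, and put $\Pi_W=\rho_W^{\otimes M}$. For $M\geq2n'+1$, the symplectically invariant measure $\mu$ can be normalised so that $\int\Pi_W\,d\mu(W)$ is the projector onto $\mathcal I$; see Ref.~\cite[Eq.~(3.9)]{optimal}, which builds on Ref.~\cite{kv}. We perform this measurement, let $V$ be the block of $W$ on the first $n$ modes, and return
\[
\widehat\Sigma=\frac{M'}M\,V,\qquad M'=M-2(n'+1).
\]
Note that $M'\geq0.7M\geq14n$.

\emph{Integration by parts.} We use the standard Siegel disc coordinates~\cite{perelomov}. The pure Gaussian states are $h^{1/4}\varphi_Z$, where $\varphi_Z=\exp(\frac12\sum_{ij}Z_{ij}a_i^\dagger a_j^\dagger)|0\rangle$, the matrix $Z$ is complex symmetric with $\|Z\|<1$, and $h=\det(I-Z\overline Z)$. In these coordinates $d\mu\propto h^{-n'-1}dZ$, and the entries of $hW$ are polynomials in $Z$ and $\overline Z$.

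Since $a_i\varphi_Z=\sum_jZ_{ij}a_j^\dagger\varphi_Z$, we have $Q_A\varphi_Z=(f_0+\sum_{ij}F_{ij}a_i^\dagger a_j^\dagger)\varphi_Z$, where the scalar $f_0$ and the symmetric matrix $F$ are polynomial in $Z$. Let $\mathsf X_A$ be the vector field $\dot Z=F$. Along it $\dot\varphi_Z=\frac12(Q_A-f_0)\varphi_Z$, so $\rho_W$ has derivative $\frac12\{Q_A-\Tr(AW),\rho_W\}$. By Eq.~\eqref{eq:sld} and the product rule,
\begin{equation}
\mathsf X_AW=2(WAW+\Omega A\Omega),\qquad
\tfrac12\{\mathbf Q_A,\Pi_W\}=M\Tr(AW)\,\Pi_W+\mathsf X_A\Pi_W .
\label{eq:field}
\end{equation}

The divergence of $\mathsf X_A$ with respect to $\mu$ is $2(n'+1)\Tr(AW)$. Indeed, for symplectic $S$ the map $W\mapsto SWS^\tp$ preserves $\mu$ and sends $\mathsf X_{S^\tp AS}$ to $\mathsf X_A$, so it suffices to check the claim at $W=I$. There the divergence is linear in $A$ and invariant under passive transformations, hence a multiple of $\Tr A$. For $A=I$, the field $2(W^2-I)$ vanishes at $W=I$, and its linearisation is four times the identity on a tangent space of dimension $n'(n'+1)$. As $\Tr I=2n'$, the multiple is $2(n'+1)$.

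Let $\phi\in\mathcal I$ have finitely many photons, and let $f$ be $1$ or $\Tr(AW)$. Then $\langle\phi,\Pi_W\phi\rangle$ is $h^{M/2}$ times a polynomial. Thus $f\langle\phi,\Pi_W\phi\rangle h^{-n'-1}\mathsf X_A$ is $h^{M/2-n'-2}$ times a polynomial field, with exponent at least $2$. Its extension by zero is Lipschitz and compactly supported, so integration by parts produces no boundary term. Equation~\eqref{eq:field} gives
\begin{equation}
\operatorname{Re}\int f\,\langle\mathbf Q_A\phi,\Pi_W\phi\rangle\,d\mu
=\int\bigl[M'f\Tr(AW)-\mathsf X_Af\bigr]\langle\phi,\Pi_W\phi\rangle\,d\mu .
\label{eq:ward}
\end{equation}
Taking $f=1$ and polarising, we find $M'\int\Tr(AW)\langle\phi',\Pi_W\phi\rangle\,d\mu=\langle\phi',\mathbf Q_A\phi\rangle$ for all such $\phi,\phi'$. With $\phi'=\mathbf Q_A\phi$, this evaluates the left side of Eq.~\eqref{eq:ward} for $f=\Tr(AW)$. For $A$ supported on the first $n$ modes, we conclude that
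\begin{equation}
M'\,\Ex\Tr(AV)=\langle\mathbf Q_A\rangle,\qquad
M'^2\,\Ex(\Tr AV)^2=\langle\mathbf Q_A^2\rangle+2M'\,\Ex\Tr(AVAV+A\Omega A\Omega).
\label{eq:exact}
\end{equation}

To remove the photon cutoff, sum the second identity over the basis $(A_\alpha)$. For symmetric $Y$ one has
\begin{equation}
\sum_\alpha\Tr(A_\alpha YA_\alpha Y)=\tfrac12\bigl[(\Tr Y)^2+\|Y\|_F^2\bigr].
\label{eq:basis}
\end{equation}
Since $(\Tr V)^2\leq2n\|V\|_F^2$ and $M'>2n+1$, we get $\int\|V\|_F^2\langle\phi,\Pi_W\phi\rangle\,d\mu\leq C_{n,M}\|(\Nph_1+1)\phi\|^2$. Here $\Nph_1$ counts the photons in the first factor of $\mathcal H\otimes\mathcal H$. All terms of Eq.~\eqref{eq:exact} are therefore continuous in this norm. Truncating the total photon number preserves $\mathcal I$ and commutes with $\Nph_1$, so Eq.~\eqref{eq:exact} extends to all states on $\mathcal I$ with $\langle\Nph_1^2\rangle<\infty$. The channel output is such a state, because $\Nph_1$ is a collective quadratic observable up to a constant. Hence Eq.~\eqref{eq:exact} holds with $\langle\cdot\rangle$ evaluated in $\varrho^{\otimes M}$, and all its terms are finite.

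\emph{The variance.} Replace $A$ by $\Sigma^{-1/2}A\Sigma^{-1/2}$ in Eq.~\eqref{eq:exact}. The collective observable then has mean $M\Tr A$ and variance at most $M\langle\wQ_A^2\rangle$, with the last expectation taken in one copy. The first identity gives $\Ex Y=0$. Using $\|\omega\|\leq1$, the second gives
\begin{equation}
\Ex(\Tr AY)^2\leq\frac{\langle\wQ_A^2\rangle}M+\frac4{M'}\|A\|_F^2+\frac2{M'}\Ex\Tr(AYAY).
\label{eq:recursion}
\end{equation}
Let $v$ be the maximum of the left side over $\|A\|_F=1$. In an eigenbasis of such an $A$, with eigenvalues $\lambda_i$,
\[
\Ex\Tr(AYAY)=\sum_{ij}\lambda_i\lambda_j\Ex Y_{ij}^2\leq v\Bigl(\sum_i|\lambda_i|\Bigr)^2\leq2nv .
\]
As $4n/M'\leq1/2$, Eqs.~\eqref{eq:weakstrong} and~\eqref{eq:recursion} give $v\leq CL/M$. Summing Eq.~\eqref{eq:recursion} over $(A_\alpha)$ and using Eq.~\eqref{eq:basis} gives
\[
\Ex\|Y\|_F^2\leq\frac{9nL}M+\frac{4n(2n+1)+2nv+\Ex\|Y\|_F^2}{M'} .
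\]
Since $L\geq2n$, the last claim follows.
\end{proof}

To reach high confidence we use the following form of the median-of-means bound of Ref.~\cite{lugosi}.

\begin{lemma}[Directional medians]
\label{lem:mom}
Let $Y_1,\ldots,Y_k$, with $k$ odd, be independent centred vectors in a Euclidean space. Suppose that $\Ex\langle u,Y_j\rangle^2\leq v$ for all unit $u$ and that $\Ex\|Y_j\|^2\leq v_{\rm tot}$. If $r>10(\sqrt v+\sqrt{v_{\rm tot}/k})$, then with probability at least $1-e^{-k/8}$ we have $|\med_j\langle u,Y_j\rangle|<r$ for all unit $u$.
\end{lemma}

\begin{proof}
Let $F=\sup_{\|u\|=1}k^{-1}\sum_j\min\{|\langle u,Y_j\rangle|/r,1\}$. Symmetrisation and the contraction inequality give $\Ex F\leq(\sqrt v+2\sqrt{v_{\rm tot}/k})/r\leq1/5$. By the bounded differences inequality, $F\leq1/5+1/4$ with probability at least $1-e^{-k/8}$. In that case, for every $u$, fewer than half of the indices have $|\langle u,Y_j\rangle|\geq r$.
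\end{proof}

\subsection{Heterodyne detection after compression}

We need a bound on matrix exponentials that retains the variance as an operator.

\begin{lemma}[Gaussian matrix series]
\label{lem:series}
Let $H=H_0+\sum_{\alpha\geq1}g_\alpha H_\alpha$ be a finite sum with Hermitian matrix coefficients and independent standard normal $g_\alpha$. If $\|H_0\|\leq1$ and $\|\sum_{\alpha\geq1}H_\alpha^2\|\leq2$, then $\Ex e^H\preceq I+H_0+C_0\,\Ex H^2$, with $C_0$ universal.
\end{lemma}

\begin{proof}
Let $H$ act on vector-valued polynomials in $g$, equipped with the Gaussian $L^2$ norm. Multiplication by $g_\alpha$ equals $\partial_\alpha+\partial_\alpha^\dagger$, so $H=H_0+\mathsf b+\mathsf b^\dagger$ with $\mathsf b=\sum_\alpha H_\alpha\partial_\alpha$. If $f$ has degree at most $j$, its Hermite expansion gives $\|\mathsf bf\|^2\leq2\sum_\alpha\|\partial_\alpha f\|^2\leq2j\|f\|^2$. By duality, $\|\mathsf b^\dagger f\|^2\leq2(j+1)\|f\|^2$. Thus $\|Hf\|\leq4\sqrt{j+1}\,\|f\|$. For a constant vector $\psi$ and $l\geq2$, it follows that
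\[
|\psi^\dagger(\Ex H^l)\psi|=|\langle H\psi,H^{l-2}H\psi\rangle_{L^2}|\leq4^{l-2}\sqrt{(l-1)!}\;\psi^\dagger(\Ex H^2)\psi .
\]
Summing the exponential series proves the claim with $C_0=\sum_{l\geq2}4^{l-2}\sqrt{(l-1)!}/l!<\infty$.
\end{proof}

\begin{lemma}[Estimation of the photon correlation matrix]
\label{lem:number}
Let $\Lambda\geq d\geq1$, $k\geq1$, $\zeta\in(0,1]$ and $N\geq\Lambda(d+k)/\zeta^2$. There is a measurement on $N$ copies of $d$ modes with the following property. Let $\sigma$ be a $d$-mode state whose total photon number $\Nph$ satisfies $\Tr[\sigma\Nph^2\mathbf 1(\Nph>\Lambda)]\leq\Lambda$, and let $\Gamma_{ij}=\Tr[\sigma a_j^\dagger a_i]$. With probability at least $1-2e^{-k}$, the Hermitian outcome $\widehat\Gamma$ satisfies
\begin{equation}
|\Tr[A(\widehat\Gamma-\Gamma)]|\leq C_2\,\zeta\max\bigl\{\|A\|,\sqrt{\Tr(A^2\Gamma)}\bigr\}
\quad\text{for all Hermitian }A,
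\end{equation}
where $C_2=29C_0+4$.
\end{lemma}

\begin{proof}
For Hermitian $Y$, put $\mathsf n_Y=\sum_{ij}Y_{ij}a_i^\dagger a_j$. This operator commutes with $\Nph$ and has mean $\Tr(Y\Gamma)$. Set $\theta=\zeta/\Lambda$ and $\beta=d+k$. The hypotheses imply
\begin{equation}
d\theta\leq\zeta,\qquad\beta\leq N\theta\zeta,\qquad d\beta\leq N\zeta^2 .
\label{eq:small}
\end{equation}

\emph{Truncation.} Measure $\Nph$ on each copy, and replace the copy by the vacuum if the result exceeds $1/\theta$. Let $\sigma'$ be the resulting average state, $\langle\cdot\rangle'$ its expectation, and $\Gamma'$ its correlation matrix. Then $\Gamma'\preceq\Gamma$ and
\begin{equation}
\|\Gamma-\Gamma'\|_1=\Tr[\sigma\Nph\,\mathbf 1(\Nph>1/\theta)]\leq\theta\Lambda=\zeta .
\label{eq:bias}
\end{equation}
For $Y\succeq0$ we have $0\preceq\mathsf n_Y\preceq\|Y\|\Nph$. Splitting at $\Nph=\Lambda$ therefore gives
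\begin{equation}
\langle\Nph\,\mathsf n_Y\rangle'\leq\Lambda\bigl(\Tr(Y\Gamma)+\|Y\|\bigr).
\label{eq:split}
\end{equation}

\emph{Compression.} The passive group $\mathrm U(d)$ acts identically on all copies. Under this action, the $N$-copy Fock space is an orthogonal sum of irreducible polynomial representations. By $\mathrm U(d)\times\mathrm U(d)$ Howe duality, every irreducible polynomial representation of $\mathrm U(d)$ occurs in the Fock space of $d$ copies; see Ref.~\cite{howe} or Ref.~\cite[Eq.~(3.10)]{optimal}. Choose an equivariant isometry from each irreducible summand into the $d$-copy space, and extend it by zero. These maps are the Kraus operators of a channel from $N$ copies to $d$ copies. By equivariance, the channel preserves the distribution of $\sum_t\mathsf n_Y^{(t)}$ for every $Y$.

Apply this channel to $\sigma'^{\otimes N}$ and heterodyne the output. From the amplitudes $z_1,\ldots,z_d\in\mathbb C^d$, form
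\[
S=\sum_{t=1}^dz_tz_t^\dagger,\qquad\widehat\Gamma=(S-dI)/N .
\]
A Gamma variable $x$ of shape $l+1$ has $\Ex e^{(1-e^{-y})x}=e^{y(l+1)}$ for all real $y$. Diagonalising $Y$ and using (H), we obtain the exact identity
\begin{equation}
\Ex_S\,e^{f(S,Y)}=1,\qquad f(S,Y)\coloneqq\Tr[(I-e^{-Y})S]-d\Tr Y-N\ln\langle e^{\mathsf n_Y}\rangle',
\label{eq:laplace}
\end{equation}
for every Hermitian $Y$.

\emph{A coarse bound.} Let $\Gamma_+=\Gamma+I/d$, and take $Y=\theta\Gamma_+^{-1}/d$. Then $0\preceq Y\preceq\theta I$ and $\Tr(Y\Gamma)\leq\theta$, and $0\preceq\mathsf n_Y\preceq I$ on the subspace $\Nph\leq1/\theta$. By Markov's inequality, $f(S,Y)\leq k$ with probability at least $1-e^{-k}$. On $[0,1]$ we have $1-e^{-y}\geq y/2$ and $e^y\leq1+2y$, so this event implies $\frac12\Tr(YS)\leq d^2\theta+2N\theta+k$. By Eq.~\eqref{eq:small},
\begin{equation}
\frac\theta N\Tr(\Gamma_+^{-1}S)\leq\frac{2d}N\,(d^2\theta+2N\theta+k)\leq8\zeta .
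\label{eq:coarse}
\end{equation}

\emph{Smoothing.} For the analysis, use an eigenbasis of $\Gamma_+$, with eigenvalues $\lambda_i\geq1/d$. Let $\Xi$ be a Hermitian Gaussian matrix with density proportional to $\exp[-\beta\Tr(\Xi^2\Gamma_+)]$. Its entries satisfy
\[
\Ex\,\Xi_{ij}\Xi_{j'i'}=w_{ij}\delta_{ii'}\delta_{jj'},\qquad w_{ij}=\frac1{\beta(\lambda_i+\lambda_j)}\leq\frac1{\beta\lambda_i}.
\]
By Eq.~\eqref{eq:laplace}, Fubini's theorem and Markov's inequality, $\Ex_\Xi e^{f(S,\theta\Xi)}\leq e^k$ with probability at least $1-e^{-k}$. Fix an outcome $S$ for which both this bound and Eq.~\eqref{eq:coarse} hold. All remaining expectations $\Ex$ are over $\Xi$.

Let $A$ be any Hermitian matrix with $\|A\|\leq1$ and $\Tr(A^2\Gamma)\leq1$, so that $\Tr(A^2\Gamma_+)\leq2$. The relative entropy of the law of $A+\Xi$ with respect to that of $\Xi$ is $\beta\Tr(A^2\Gamma_+)\leq2\beta$. With $Y=\theta(A+\Xi)$, the Donsker--Varadhan inequality gives
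\begin{equation}
\Ex f(S,Y)\leq2\beta+k\leq3\beta .
\label{eq:dv}
\end{equation}
It remains to linearise the two exponentials in $f$.

First, $\Ex\,\Xi^2\preceq(d/\beta)\Gamma_+^{-1}\preceq\Gamma_+^{-1}$ and $A^2\preceq\Tr(A^2\Gamma_+)\Gamma_+^{-1}\preceq2\Gamma_+^{-1}$. Since $\theta\leq1$ and $d\theta^2\leq1$, Lemma~\ref{lem:series} applies to $-Y$ and yields
\begin{equation}
I-\Ex e^{-Y}\succeq\theta A-3C_0\theta^2\,\Gamma_+^{-1}.
\label{eq:lin1}
\end{equation}

Second, diagonalising $A$ and using the Cauchy--Schwarz inequality gives $\mathsf n_A^2\preceq\Nph\,\mathsf n_{A^2}$. Moreover,
\[
\Ex\,\mathsf n_\Xi^2=\sum_{ij}w_{ij}\,a_i^\dagger a_ja_j^\dagger a_i
\preceq\sum_{ij}\frac{a_i^\dagger a_i\,(a_j^\dagger a_j+1)}{\beta\lambda_i}
=\frac{(\Nph+d)\,\mathsf n_{\Gamma_+^{-1}}}\beta .
\]
Recall that $\|\Gamma_+^{-1}\|\leq d\leq\min\{\beta,\Lambda,1/\theta\}$. On the finite-dimensional subspace $\Nph\leq1/\theta$, we thus have $\theta\|\mathsf n_A\|\leq1$ and $\theta^2\|\Ex\,\mathsf n_\Xi^2\|\leq2$. Equation~\eqref{eq:split} gives $\langle\mathsf n_A^2\rangle'\leq2\Lambda$ and $\langle\Ex\,\mathsf n_\Xi^2\rangle'\leq(2\Lambda d+d^2)/\beta\leq3\Lambda$. Applying Lemma~\ref{lem:series} to $\mathsf n_Y$ on that subspace, we obtain
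\begin{equation}
\Ex\ln\langle e^{\mathsf n_Y}\rangle'\leq\langle\Ex e^{\mathsf n_Y}\rangle'-1\leq\theta\Tr(A\Gamma')+5C_0\theta^2\Lambda .
\label{eq:lin2}
\end{equation}

Insert Eqs.~\eqref{eq:lin1} and~\eqref{eq:lin2} into Eq.~\eqref{eq:dv}, use $S\succeq0$, and divide by $N\theta$. By Eqs.~\eqref{eq:small} and~\eqref{eq:coarse},
\[
\Tr[A(\widehat\Gamma-\Gamma')]\leq3C_0\frac\theta N\Tr(\Gamma_+^{-1}S)+5C_0\zeta+\frac{3\beta}{N\theta}\leq(29C_0+3)\zeta .
\]
The event on which this holds does not depend on $A$. The lemma follows from Eq.~\eqref{eq:bias}, the symmetry $A\mapsto-A$, and homogeneity.
\end{proof}

\subsection{From the two estimates to the trace distance}

\begin{lemma}[Diameter of the feasible set]
\label{lem:perturb}
Let $\Sigma_*=\bigoplus_j\nu_jI_2$ be physical, let $\widehat\Gamma$ be Hermitian, and let $\eta\leq1/2$. If two physical matrices $V_0,V_1$ satisfy Eq.~\eqref{eq:fit}, then $\Dtr(\rho_{V_0},\rho_{V_1})\leq C\eta$.
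\end{lemma}

\begin{proof}
By Kaplansky's density theorem, it suffices to bound $\Tr[O(\rho_{V_1}-\rho_{V_0})]$ when $O$ is a Hermitian finite linear combination of Weyl operators with $\|O\|\leq1$. Put $V_s=(1-s)V_0+sV_1$. For such $O$, the function $F(s)=\Tr[O\rho_{V_s}]$ is smooth, with $F'(s)=\Tr[O\,\partial_{V_1-V_0}\rho_{V_s}]$.

\emph{The gradient.} Fix $s\in(0,1)$, and define a real symmetric matrix $X'$ by $\Tr[O\,\partial_\Delta\rho_{V_s}]=\Tr(X'\Delta)$ for all $\Delta$. A centred normal variable satisfies $\langle x^4\rangle=3\langle x^2\rangle^2$, so the right side of Eq.~\eqref{eq:rankone} has trace norm at most $\frac32u^\tp V_su$. Hence
\begin{equation}
\|V_s^{1/2}X'V_s^{1/2}\|\leq\tfrac32 .
\label{eq:grad1}
\end{equation}
The right side of Eq.~\eqref{eq:sld} has trace norm at most $\sqrt{\operatorname{Var}(Q_A)}$. Take $A=X'$ and pair with $O$. By Eq.~\eqref{eq:var}, this gives $\operatorname{Var}(Q_{X'})\leq\sqrt{\operatorname{Var}(Q_{X'})}$, that is,
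\begin{equation}
\Tr[X'(V_s+i\Omega)X'(V_s-i\Omega)]\leq\tfrac12 .
\label{eq:grad2}
\end{equation}

\emph{Rescaling.} Let $J$ be obtained from $\Sigma_*$ by replacing $\nu_j$ with $1$ on the cold modes. Then $J\preceq\Sigma_*\preceq2J$ and $J\preceq2V_s$. Define
\begin{align*}
X&=J^{1/2}X'J^{1/2},&\Delta&=J^{-1/2}(V_1-V_0)J^{-1/2},\\
P&=J^{-1/2}(V_s+i\Omega)J^{-1/2},&P_*&=J^{-1/2}(\Sigma_*+i\Omega)J^{-1/2}.
\end{align*}
Then $F'(s)=\Tr(X\Delta)$. With a bar denoting complex conjugation, Eqs.~\eqref{eq:fit}, \eqref{eq:grad1} and~\eqref{eq:grad2} give
\[
\|X\|\leq3,\quad\|\Delta\|_F\leq4\eta,\quad\|P-P_*\|_F\leq1,\quad\|P_*\|\leq3,\quad\|\overline P^{1/2}XP^{1/2}\|_F\leq1 .
\]
Multiplying the last matrix by $\overline P^{1/2}$ and $P^{1/2}$, and replacing $\overline P$ by $\overline P_*$ and then $P$ by $P_*$, we obtain
\begin{equation}
\|\overline P_*XP^{1/2}\|_F\leq8,\qquad\|\overline P_*XP_*\|_F\leq25 .
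\label{eq:replace}
\end{equation}

\emph{Splitting off the cold block.} Let $e_j\in\mathbb C^{2n}$ equal $(1,i)^\tp/\sqrt2$ on mode $j$ and vanish elsewhere. Then $(\Sigma_*+i\Omega)e_j=(\nu_j-1)e_j$ and $(\Sigma_*+i\Omega)\overline e_j=(\nu_j+1)\overline e_j$. Let $\Pi$ project onto the span of the $e_j$ with $j$ cold. It is orthogonal to $\overline\Pi$ and commutes with $P_*$, and $P_*\succeq\frac12$ on the range of $I-\Pi$. The conjugate statement holds for $\overline P_*$. Equation~\eqref{eq:replace} therefore implies
\[
\|\Pi XP^{1/2}\|_F\leq C,\qquad\|(I-\overline\Pi)X(I-\Pi)\|_F\leq C .
\]
Decompose $X$ into nine blocks using $\Pi$, $\overline\Pi$ and $I-\Pi-\overline\Pi$. The second bound and its adjoint cover every block except $A\coloneqq\Pi X\Pi$ and $\overline A=\overline\Pi X\overline\Pi$. Thus $X=A+\overline A+X_0$ with $\|X_0\|_F\leq C$. Since $A=\Pi X-\Pi X_0$, we also have $\|AP^{1/2}\|_F\leq C$. As $\Delta$ is real,
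\begin{equation}
|F'(s)|\leq2|\Tr(A\Delta)|+C\eta .
\label{eq:Fprime}
\end{equation}

For cold $i,j$ we have $e_j^\dagger(V+i\Omega)e_i=2\Gamma(V)_{ij}$, and $J$ is the identity on the cold modes. Define the Hermitian matrix $A_{\rm c}$ by $(A_{\rm c})_{ij}=e_j^\dagger Ae_i$. Then
\[
\|A_{\rm c}\|\leq3,\qquad2\Tr[A_{\rm c}^2\Gamma(V_s)]=\|AP^{1/2}\|_F^2\leq C,\qquad
\Tr(A\Delta)=2\Tr[A_{\rm c}(\Gamma(V_1)-\Gamma(V_0))].
\]
The map $\Gamma$ is affine and takes physical matrices to positive semidefinite ones. Hence $\Gamma(V_0)\preceq\Gamma(V_s)/(1-s)$ and $\Gamma(V_1)\preceq\Gamma(V_s)/s$. Applying the second condition of Eq.~\eqref{eq:fit} to both endpoints, Eq.~\eqref{eq:Fprime} becomes
\[
|F'(s)|\leq C\eta\,\bigl[s^{-1/2}+(1-s)^{-1/2}\bigr].
\]
Integration over $s\in(0,1)$ completes the proof.
\end{proof}

\subsection{Physical reconstruction and the sample bound}

We now analyse Algorithm~1, taking $C_1$ in Eq.~\eqref{eq:params} sufficiently large. In particular, $M\geq20n$.

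\emph{Frame.} By Eq.~\eqref{eq:centred} and Lemma~\ref{lem:unbiased}, the whitened errors of the $\widehat\Sigma_j$ satisfy the hypotheses of Lemma~\ref{lem:mom} with
\[
10\bigl(\sqrt v+\sqrt{v_{\rm tot}/k}\bigr)\leq C\sqrt{L(n+k)/(kM)}<\eta/4 .
\]
So, except with probability $\delta/4$, the true $\Sigma$ is feasible for Eq.~\eqref{eq:fitframe}. Let $\Sigma_*$ be the chosen feasible matrix, and put $x=\|\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}-I\|_F$. Comparing the two feasibility conditions gives
\[
|\Tr[A(\Sigma-\Sigma_*)]|\leq\tfrac\eta4(2+x)\,\|\Sigma_*^{1/2}A\Sigma_*^{1/2}\|_F\quad\text{for all }A .
\]
Hence $x\leq\frac\eta4(2+x)$, and so $x<\eta$. Thus $\Sigma$ satisfies the first condition of Eq.~\eqref{eq:fit}, and $\Sigma_*/2\preceq\Sigma\preceq2\Sigma_*$. We condition on such a $\Sigma_*$ and work in its Williamson frame. The later steps use fresh copies, and Eq.~\eqref{eq:centred} is unaffected by the change of frame.

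\emph{Mean.} The heterodyne covariance is $\Sigma+I\preceq3\Sigma_*$. Apply Lemma~\ref{lem:mom} to $\Sigma_*^{-1/2}(\overline X_j-m)$, with $v=3/M$ and $v_{\rm tot}=6n/M$. Except with probability $\delta/4$, the true $m$ is feasible for Eq.~\eqref{eq:fitmean}. Then $\|\Sigma_*^{-1/2}(m-\widetilde m)\|\leq2\eta$, and Eq.~\eqref{eq:displacement} gives
\[
\Dtr\bigl(\rG(\Sigma,m),\rG(\Sigma,\widetilde m)\bigr)\leq\sqrt2\,\eta .
\]

\emph{Cold modes.} Suppose that there are $d\geq1$ cold modes, with phase-space projector $I_{\rm c}$ and total photon number $\Nph$. Then $Q_{I_{\rm c}/4}=\Nph+d/2$ and $I_{\rm c}/4\preceq\Sigma_*^{-1}/2\preceq\Sigma^{-1}$. The last claim of Lemma~\ref{lem:moments}, applied to $\varrho_0$, shows that its cold marginal satisfies the hypothesis of Lemma~\ref{lem:number} with $\Lambda=3200L$. Take $\zeta=\eta/(2C_2)$. For large $C_1$ we have $kM\geq\Lambda(d+k)/\zeta^2$. So, except with probability $2e^{-k}\leq\delta/2$, the true $\Sigma$ also satisfies the second condition of Eq.~\eqref{eq:fit}.

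With probability at least $1-\delta$, all three events occur. Step~5 then finds a feasible $V$, and Lemma~\ref{lem:perturb} gives $\Dtr(\rho_\Sigma,\rho_V)\leq C\eta$. By unitary invariance and the triangle inequality,
\[
\Dtr\bigl(\rG(\Sigma,m),\rG(V,\widetilde m)\bigr)\leq(C+\sqrt2)\,\eta\leq\eps
\]
for small enough $c_1$. The number of copies is $5kM\leq5C_1L(n+k)/\eta^2+5k$, which satisfies Eq.~\eqref{eq:newbound}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:tails}}
\label{app:tails}

Displace to $m=0$ and pass to the Williamson frame, where $\Sigma\succeq I$. The hypotheses and the numbers $b,s,\gamma$ are unchanged. Let $X$ be the heterodyne outcome in this frame, and put $F=X^\tp\Sigma^{-1}X=\sum_j4|z_j|^2/\nu_j$. In the coupling (H), the conditional mean of $F$ given the photon numbers is $\sum_j(4l_j+4)/\nu_j$. This exceeds the corresponding value of $\En$, so Jensen's inequality gives
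\begin{equation}
\Tr[\varrho\,(\En-L)_+^2]\leq\Ex(F-L)_+^2 .
\label{eq:jensen}
\end{equation}

(a) Expanding the hypothesis at $u=0$ shows that $K\succeq\Sigma\succeq I$. In particular, $b\geq2n$ and $b\geq s\geq1$. By Eq.~\eqref{eq:hetmgf}, $\Ex e^{u^\tp X}\leq e^{u^\tp Ku}$. Put $\lambda=1/(8s)$ and average over a centred normal $u$ with covariance $2\lambda\Sigma^{-1}$. This gives
\[
\Ex e^{\lambda F}\leq\det(I-4\lambda\Sigma^{-1}K)^{-1/2}\leq e^{4\lambda b}.
\]
Since $y_+^2\leq e^y$, Eq.~\eqref{eq:jensen} yields
\begin{equation}
\Tr[\varrho\,(\En-L)_+^2]\leq64s^2\,e^{(4b-L)/(8s)} .
\label{eq:exptail}
\end{equation}
For $L=20b+8s\ln s$, the right side is at most $64e^{-2}s\leq L$. For a Gaussian state we may take $K=\Sigma$, so that $b=2n$ and $s=1$.

The derivation of Eq.~\eqref{eq:exptail} used only that $\Sigma$ is physical, that $K\succeq\Sigma$, and the exponential moment bound. It remains valid when $\Sigma$ is not the covariance of the state, a fact used in Appendix~\ref{app:lower}.

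(b) Each coordinate of $X$ on mode $j$ has $L^q$ norm at most $\gamma\sqrt{\nu_j}+\sqrt q$. By Minkowski's inequality, $\Ex F^{q/2}\leq[2n(\gamma+\sqrt q)^2]^{q/2}=L^{q/2-1}$. Since $(x-L)_+^2\leq x^{q/2}L^{2-q/2}$ for $x\geq0$, Eq.~\eqref{eq:jensen} proves the claim. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We construct states whose moments depend on a parameter only through a rare bright component. One additional mode then forces any learner satisfying Eq.~\eqref{eq:task} to recover that parameter.

\subsection{The hard states}

Let $d=n-1$, $T\geq1$ and $\alpha\in(0,1/2]$, and set $g=1/(10d)$ and $p=g/(8T)$. For a $d\times d$ matrix $\Gamma\succeq0$, let $\sigma[\Gamma]$ be the mixture of coherent states with a centred circular complex normal amplitude of covariance $\Gamma$. This is a Gaussian state. On the $l$-photon sector it is the restriction of
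\begin{equation}
\det(I+\Gamma)^{-1}\bigl[\Gamma(I+\Gamma)^{-1}\bigr]^{\otimes l}
\label{eq:thermal}
\end{equation}
to the symmetric subspace.

We use two families of real symmetric matrices $Z$ with $\|Z\|\leq1$. In each family, distinct members satisfy $\|Z-Z'\|_1\geq cd$.
\begin{enumerate}
\item[(A)] The two matrices $Z=\pm I$. Here we put $p_Z=p(1\pm\alpha)$ and $\Theta_Z=TI$.
\item[(B)] For $d$ above a universal constant, a family of at least $e^{cd^2}$ matrices. Here we put $p_Z=p$ and $\Theta_Z=T(I+\alpha Z)$.
\end{enumerate}
To obtain family (B), recall that at least half of all symmetric sign matrices have norm at most $C\sqrt d$~\cite[Sec.~4.4]{vershynin}. Greedy selection among them gives $e^{cd^2}$ matrices that differ pairwise in at least $d^2/8$ entries on or above the diagonal. Divide by $C\sqrt d$ and use $\|Z-Z'\|_1\geq\frac12\|Z-Z'\|_F^2$.

In both families, define
\[
\overline\rho_Z=\tfrac34\,\sigma[gI]+(\tfrac14-p_Z)\,\sigma[0]+p_Z\,\sigma[\Theta_Z].
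\]
The Gaussian state with the same moments is $\sigma_Z\coloneqq\sigma[\Gamma_Z]$, where $\Gamma_Z=\frac g8(7I+\alpha Z)\preceq gI$. By Eq.~\eqref{eq:thermal}, $\sigma_Z\preceq(1+g)^d\sigma[gI]\preceq\frac98\sigma[gI]$. Therefore $\overline\rho_Z\succeq\frac23\sigma_Z$, and
\[
\upsilon_Z\coloneqq3\overline\rho_Z-2\sigma_Z
\]
is a state with the same first and second moments as $\sigma_Z$.

The states $\sigma_Z$ are well separated. Write $v_Z=\det(I+\Gamma_Z)^{-1}\geq8/9$ and $F_Z=\Gamma_Z(I+\Gamma_Z)^{-1}$, so that $\|F_Z\|_1\leq1$. The sectors with zero photons and one photon give
\[
\|\sigma_Z-\sigma_{Z'}\|_1\geq|v_Z-v_{Z'}|+\|v_ZF_Z-v_{Z'}F_{Z'}\|_1\geq v_Z\|F_Z-F_{Z'}\|_1 .
\]
Since $\Gamma_Z-\Gamma_{Z'}=(I+\Gamma_{Z'})(F_Z-F_{Z'})(I+\Gamma_Z)$ and $g\leq1/10$, we obtain
\[
\Dtr(\sigma_Z,\sigma_{Z'})\geq\tfrac13\|\Gamma_Z-\Gamma_{Z'}\|_1\geq c\alpha .
\]
Choose $\alpha=C\eps$ so that this exceeds $8\eps$. The requirement $\alpha\leq1/2$ fixes $\eps_0$.

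On the last mode, take a thermal state $\tau=\sum_{x\geq0}\tau_x|x\rangle\langle x|$. Its largest weight $\tau_0$ can be made arbitrarily small by raising the temperature. We call the photon number $x$ the \emph{label}. For any set $\mathcal B$ of labels, define
\[
\varrho_{Z,\mathcal B}=\sum_{x\notin\mathcal B}\tau_x\,\sigma_Z\otimes|x\rangle\langle x|+\sum_{x\in\mathcal B}\tau_x\,\upsilon_Z\otimes|x\rangle\langle x| .
\]
For every $\mathcal B$, its moment-matched Gaussian state is exactly $\sigma_Z\otimes\tau$. Thus it has mean zero and covariance $\Sigma\succeq I$, and
\begin{equation}
\dNG(\varrho_{Z,\mathcal B})=\sum_{x\in\mathcal B}\tau_x\,\Dtr(\upsilon_Z,\sigma_Z).
\label{eq:dnghard}
\end{equation}

\subsection{Verification of the tail conditions}

We have $\varrho_{Z,\mathcal B}\preceq3\,\overline\rho_Z\otimes\tau$, and $\overline\rho_Z\otimes\tau$ is a mixture of three centred Gaussian states. The first two have covariance at most $2\Sigma$. The third has covariance at most $5T\Sigma$ and weight $p_Z\leq1/(40dT)$. The following bounds hold for every $\mathcal B$ and every temperature of $\tau$.

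(i) Take $T=L/(500n)$. Apply Eq.~\eqref{eq:exptail} to each component, with $K=2\Sigma$ or $K=5T\Sigma$. In both cases $L\geq4b$, so
\[
\Tr[\varrho_{Z,\mathcal B}(\En-L)_+^2]\leq3\,(256+1600\,p_ZT^2)\leq888T\leq L .
\]

(ii) Take $T=\kappa^2/15$. The state commutes with the total photon number, so each quadrature has a symmetric distribution. Hence
\[
\Tr[\varrho_{Z,\mathcal B}\,e^{u^\tp R}]=1+\Tr[\varrho_{Z,\mathcal B}(\cosh(u^\tp R)-1)]\leq1+3\bigl(e^{5Tu^\tp\Sigma u/2}-1\bigr)\leq e^{\kappa^2u^\tp\Sigma u/2}.
\]
By Eq.~\eqref{eq:hetmgf}, Eq.~\eqref{eq:oldhyp} holds with $B=4n$.

(iii) Take $T=d^{2/(q-2)}$, so that $p_ZT^{q/2}\leq1$. Then
\[
\Tr[\varrho_{Z,\mathcal B}\,|u^\tp R|^q]\leq3\,(2^{q/2}+5^{q/2})\,(q\,u^\tp\Sigma u)^{q/2}\leq(4\sqrt q)^q(u^\tp\Sigma u)^{q/2}.
\]

In each case $dT\geq cL_*$. It remains to prove that $N\geq c\,dT\,[d+\ln(1/\delta)]/\eps^2$.

\subsection{Reduction to classical estimation}

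Fix $Z$, and put each label in $\mathcal B$ independently with probability $1/3$. Run the learner on $N$ copies of $\varrho_{Z,\mathcal B}$, and call its output $\widetilde\rho$. Let $\widetilde\rho_x=\langle x|\widetilde\rho|x\rangle$, so that $\widetilde\sigma=\sum_x\widetilde\rho_x$ is the marginal of the output on the first $d$ modes. Define
\[
r_x=\tfrac12\|\tau_x\sigma_Z-\widetilde\rho_x\|_1,\qquad
e_x=\begin{cases}r_x,&x\notin\mathcal B,\\[2pt]
\tfrac12\|\tau_x\upsilon_Z-\widetilde\rho_x\|_1-\tau_x\Dtr(\upsilon_Z,\sigma_Z),&x\in\mathcal B.\end{cases}
\]
Dephasing the label cannot increase the trace distance. By Eq.~\eqref{eq:dnghard} and the triangle inequality,
\begin{equation}
\Dtr(\varrho_{Z,\mathcal B},\widetilde\rho)-\dNG(\varrho_{Z,\mathcal B})\geq\sum_xe_x,\qquad
\sum_xr_x\geq\Dtr(\sigma_Z,\widetilde\sigma).
\label{eq:excess}
\end{equation}
The triangle inequality also gives $\max\{-r_x,\,r_x-2\tau_x\}\leq e_x\leq r_x$.

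The $N$ copies can be prepared by first drawing labels $x_1,\ldots,x_N$ from $(\tau_x)$. Condition on these labels, on whether they belong to $\mathcal B$, and on $\widetilde\rho$. The memberships of all other labels are still independent. Each such label contributes at least $\frac23r_x-\frac13r_x$ to the mean of $\sum_xe_x$ and at most $\tau_x^2$ to its variance. Each drawn label contributes at least $r_x-2\tau_0$. So $\sum_xe_x$ has conditional mean at least $\frac13\sum_xr_x-2N\tau_0$ and conditional variance at most $\tau_0$.

Take $\tau_0\leq\eps/(12N)$. By Chebyshev's inequality, $\sum_xe_x\geq\frac13\sum_xr_x-\eps/3$ except with probability $36\tau_0/\eps^2$. Together with Eqs.~\eqref{eq:task} and~\eqref{eq:excess}, this gives
\[
\Pr\bigl[\Dtr(\sigma_Z,\widetilde\sigma)>4\eps\bigr]\leq\delta+36\tau_0/\eps^2 .
\]

The drawn labels are distinct except with probability $N^2\tau_0$. Given distinct labels, averaging over $\mathcal B$ leaves the other modes in the state $\overline\rho_Z^{\otimes N}$, because $\frac23\sigma_Z+\frac13\upsilon_Z=\overline\rho_Z$. The averaged input is thus within trace distance $N^2\tau_0$ of $(\overline\rho_Z\otimes\tau)^{\otimes N}$. Given $\overline\rho_Z^{\otimes N}$, we may therefore append $\tau^{\otimes N}$, run the learner, and select the $\sigma_{Z'}$ nearest to $\widetilde\sigma$. For small enough $\tau_0$, this identifies $Z$ with error probability at most $\delta'=1.1\,\delta<0.37$.

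A copy of $\overline\rho_Z$ can be prepared, without knowledge of $Z$, from one classical sample. The sample records which of the three components occurs and, for the third, a complex normal amplitude of covariance $\Theta_Z$. Hence $N$ such samples identify $Z$ with error probability at most $\delta'$.

In family (A) only the component weights depend on $Z$, and the relative entropy between the two sample laws is at most $Cp\alpha^2$. Data processing gives
\[
CNp\alpha^2\geq(1-2\delta')\ln\frac{1-\delta'}{\delta'}\geq c\ln\frac1\delta .
\]
In family (B) only the amplitude depends on $Z$, and the pairwise relative entropies are at most $Cp\alpha^2\|Z-Z'\|_F^2\leq Cp\alpha^2d$. For $d$ above a universal constant, Fano's inequality gives $Np\alpha^2d\geq cd^2$. For smaller $d$, the same bound follows from family (A). Altogether,
\[
N\geq c\,\frac{d+\ln(1/\delta)}{p\alpha^2}.
\]
Substituting $1/p=80dT$ and $\alpha=C\eps$ proves the theorem. \hfill$\square$

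\begin{thebibliography}{99}

\bibitem{mele} F.~A. Mele, A.~A. Mele, L.~Bittel, J.~Eisert, V.~Giovannetti, L.~Lami, L.~Leone, and S.~F.~E. Oliviero, Learning quantum states of continuous-variable systems, Nat. Phys. (2025), arXiv:2405.01431.

\bibitem{bittel1} L.~Bittel, F.~A. Mele, A.~A. Mele, S.~Tirone, and L.~Lami, Optimal estimates of trace distance between bosonic Gaussian states and applications to learning, Quantum \textbf{9}, 1769 (2025).

\bibitem{bittel2} L.~Bittel, F.~A. Mele, J.~Eisert, and A.~A. Mele, Energy-independent tomography of Gaussian states, arXiv:2508.14979.

\bibitem{resources} S.~Chen, F.~A. Mele, M.~Fanizza, A.~Li, Z.~Mann, H.-Y. Huang, Y.~Chen, and J.~Preskill, What resources are needed for optimal learning of bosonic Gaussian states?, arXiv:2603.18136.

\bibitem{classical} S.~Chen, A.~A. Mele, F.~A. Mele, and J.~Preskill, When are bosonic Gaussian states classical to learn?, arXiv:2609.26705.

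\bibitem{optimal} S.~Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A. Mele, M.~Walter, and F.~Witteveen, Optimal tomography of bosonic and fermionic Gaussian states, arXiv:2607.11847.

\bibitem{source} S.~N. Swain, T.~C. Ralph, J.~Eisert, and N.~Walk, Tomography of approximately Gaussian mixed states, arXiv:2611.09322.

\bibitem{heterodyne} B.-S. Pan, Z.~Zhang, S.~Chen, and J.~Preskill, Heterodyne is all you need: Optimal and robust single-copy non-adaptive Gaussian state learning, arXiv:2612.18669.

\bibitem{agnostic} A.~Arulandu, S.~Chen, Z.~Chen, J.~Li, and E.~Ma, Finding Gaussian structure in bosonic states, arXiv:2610.06810.

\bibitem{loglog} S.~Chen, W.~Gong, Q.~Ye, and Z.~Zhang, The log log jam in Gaussian state tomography, arXiv:2607.12983.

\bibitem{pstw} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright, Mixed state tomography reduces to pure state tomography, arXiv:2511.15806.

\bibitem{lowetan} A.~Lowe and X.~Tan, Random dimension reduction and learning symmetric properties of quantum states, arXiv:2606.23592.

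\bibitem{catoni} O.~Catoni and I.~Giulini, Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression, arXiv:1712.02747.

\bibitem{zhivotovskiy} N.~Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, Electron. J. Probab. \textbf{29} (2024).

\bibitem{lugosi} G.~Lugosi and S.~Mendelson, Near-optimal mean estimators with respect to general norms, Probab. Theory Relat. Fields \textbf{175}, 957 (2019).

\bibitem{monras} A.~Monras, Phase space formalism for quantum estimation of Gaussian states, arXiv:1303.3682.

\bibitem{cdss} S.-O. Chan, I.~Diakonikolas, R.~A. Servedio, and X.~Sun, Near-optimal density estimation in near-linear time using variable-width histograms, in \emph{Advances in Neural Information Processing Systems} (2014).

\bibitem{bkm} O.~Bousquet, D.~Kane, and S.~Moran, The optimal approximation factor in density estimation, in \emph{Conference on Learning Theory} (2019).

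\bibitem{ua} S.~N. Swain, R.~J. Marshman, P.~P. Rohde, A.~P. Lund, A.~S. Solntsev, and T.~C. Ralph, Improving continuous-variable quantum channels with unitary averaging, Phys. Rev. A \textbf{110} (2024).

\bibitem{kv} M.~Kashiwara and M.~Vergne, On the Segal--Shale--Weil representations and harmonic polynomials, Invent. Math. \textbf{44}, 1 (1978).

\bibitem{perelomov} A.~Perelomov, \emph{Generalized Coherent States and Their Applications} (Springer, 1986).

\bibitem{howe} R.~Howe, Remarks on classical invariant theory, Trans. Amer. Math. Soc. \textbf{313}, 539 (1989).

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).

\end{thebibliography}

\end{document}
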